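\documentclass{siamltex}
\usepackage{amsfonts,amsmath,amssymb,esint}

\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\polP}{\mathbb{P}_1}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfc}{\mathbf{c}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\dl}{\,\frac{\mathrm{d}\ell}{\ell}}
\DeclareMathOperator{\DIV}{div}

\title{Local identification of the order and the diffusion matrix in a fractional model: one bounded source or $n+1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the joint identification of the order $s\in(0,1)$ and the symmetric, uniformly elliptic matrix $A$ in the spectral fractional equation $(-\DIV A\nabla)^s u=f$, in dimension $n\ge2$. We ask how many fixed bounded sources are needed so that the states, observed on any open set, determine $s$ and the restriction of $A$ to that set. For matrices of class $C^\beta$, $0\le\beta<1$, where $\beta=0$ means bounded and measurable, the answer is one if $2s<1+\beta$ and $n+1$ otherwise, except that the pair $(s,\beta)=(1/2,0)$ is left open. In particular, for $s<1/2$ one explicit continuous source determines the order and an arbitrary measurable anisotropic medium on the observation set. The upper bounds come with reconstruction formulas and imply the convergence of regularized least squares. The counterexamples that give the lower bound have equal states outside a set of arbitrarily small measure.
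\end{abstract}

\begin{keywords}
identification problems, fractional diffusion, measurable coefficients, anisotropy, single measurement, nonuniqueness.
\end{keywords}

\begin{AMS}
35R30, 35R11, 35J15, 49J20, 49N45.
\end{AMS}

\section{Introduction}
\label{sec:intro}

The order of a fractional diffusion model usually has to be inferred from data. The medium is rarely known any better, and it may be rough and anisotropic. Since both affect the fine structure of the state, it is not clear that observations can tell them apart, nor how many experiments this takes.

Optimization with respect to the order was introduced by Sprekels and Valdinoci \cite{SV}. Antil, Ot\'arola and Salgado \cite{AOS} analyzed and discretized the stationary problem for a known medium. They pointed out that one might optimize over a bounded symmetric diffusion matrix as well, in order to capture anisotropy. Garc\'ia Trillos and Sanz-Alonso \cite{GS} proved that a Bayesian formulation of such a joint problem is well posed, and left its consistency for future work. Here we study whether the data determine the two unknowns. We find that the number of experiments needed for local identification jumps at a critical order.

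Let $\Omega\subset\R^n$, $n\ge2$, be a bounded connected Lipschitz domain. Let $\A_0$ be the set of measurable symmetric matrix fields on $\Omega$ that are bounded and uniformly positive definite, and let $\A_\beta=\A_0\cap C^\beta(\bar\Omega)$ for $0<\beta<1$. We write $L_A=-\DIV(A\nabla\,\cdot\,)$, with homogeneous Dirichlet conditions. Given sources $\bff=(f_1,\dots,f_m)$, the states $\bfu=(u_1,\dots,u_m)=\calS(s,A)$ solve
\begin{equation}
\label{eq:state}
L_A^s u_j=f_j\ \text{ in }\Omega,\qquad j=1,\dots,m.
\end{equation}
We call $\bff$ \emph{determining} for $(s,\beta)$ if, for all $A,\tilde A\in\A_\beta$, all $t\in[0,1]$ and all nonempty open sets $\omega\subset\Omega$,
\begin{equation}
\label{eq:determining}
\calS(s,A)=\calS(t,\tilde A)\ \text{ on }\omega
\quad\Longrightarrow\quad
t=s\ \text{ and }\ \tilde A=A\ \text{ a.e. on }\omega.
\end{equation}
Let $N(s,\beta)$ be the least $m$ for which there is a determining $\bff\in L^\infty(\Omega)^m$. Our main result, Theorem~\ref{thm:main}, is that for $0<s<1$, $0\le\beta<1$ and $(s,\beta)\ne(1/2,0)$,
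\begin{equation}
\label{eq:main}
N(s,\beta)=\begin{cases}1,&2s<1+\beta,\\ n+1,&2s\ge1+\beta.\end{cases}
\end{equation}

The upper bounds are attained by the continuous functions
\begin{equation}
\label{eq:explicit}
f_j(y)=\sum_{k\ge1}\frac1{k!}\cos\big(j\,2^{k!}\,\theta_k\cdot y\big),
\end{equation}
where $\theta_k$ runs periodically through $\Theta=\{\bfe_i+\bfe_l:1\le i\le l\le n\}$ and $\{\bfe_i\}$ is the canonical basis. They are also attained by generic continuous sources, and $\omega$ may be any set of positive measure. Thus, for $s<1/2$, one scalar function determines the order and all $n(n+1)/2$ measurable entries of $A$. This cannot happen for $s=1$, where adding to $A$ a matrix that annihilates $\nabla u$ leaves $u$ unchanged.

The threshold has a simple explanation. An oscillation of wavelength $r$ in a bounded source produces an oscillation of size $r^{2s}$ in the state. A $C^\beta$ medium produces oscillations of size $r^{1+\beta}|\nabla u|$. Below the threshold the first effect dominates, and it reveals the symbol $(\xi\cdot A(x)\xi)^{-s}$. Above it, we suppress the second effect by forming, at each point and scale, a combination of $n+1$ states with zero slope. For the lower bound we show that, with at most $n$ states, the medium can cancel the first effect exactly.

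We now comment on related work. For $s=1$, Deckelnick and Hinze \cite{DH1,DH2} prove the convergence of regularized approximations to a matrix of minimal norm among those that fit the data. Bal and Uhlmann \cite{BU} reconstruct regular coefficients, up to a gauge, from sufficiently many solutions that satisfy nondegeneracy conditions. For fractional diffusion with known $s$ and $A$, a reaction coefficient is identified in \cite{OQ}. For known $s$, the whole local source to solution map determines a smooth closed manifold up to isometry \cite{FGKU}; that result uses infinitely many sources but, unlike ours, reaches beyond the observation set. One exterior measurement determines a potential \cite{GRSU}, and also the orders in a sum of fractional powers \cite{LL}, when the operator whose powers are taken is known. We know of no earlier uniqueness result for the pair $(s,A)$ in \eqref{eq:state} with measurable $A$ and finitely many sources.

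Several ideas in our proofs come from elsewhere. Many experiments are encoded in one input in \cite{HLO,KLLY}, and oscillating data are used to recover a rough coefficient at almost every boundary point in \cite{Brown}. Measuring regularity against harmonic coordinates is the method of Avellaneda and Lin \cite{AL}; see also \cite{GNO}. The rearrangement argument of section~\ref{sub:rank} is a version of the one in \cite{BG}.

The paper is arranged as follows. Section~\ref{sec:notation} collects notation and resolvent estimates. In section~\ref{sec:ident} we describe the state at small scales, derive the reconstruction formulas, and apply them to the joint least squares problem. Section~\ref{sec:number} contains the counterexamples and the proof of \eqref{eq:main}.

\section{Notation and preliminaries}
\label{sec:notation}

We write $X\lesssim Y$ for $X\le CY$. The constant may depend on $\Omega$, $A$, the exponents, and the point or compact set under consideration, but never on the scales $r$ and $\ell$. The norm of $L^\infty(\Omega)$ is $\|\cdot\|_\infty$, and $[\,\cdot\,]_{\nu,K}$ is the $C^\nu$ seminorm on $K$. For $0<\alpha\le1$ the norm of $C^{0,\alpha}(\bar\Omega)$ is $\|\cdot\|_{0,\alpha}$, and we set $\|\cdot\|_{0,0}=\|\cdot\|_\infty$ and $\|\cdot\|_\Lip=\|\cdot\|_{0,1}$. The space of affine functions is $\polP$. For a ball $B_r$ whose center is understood,
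\[
\|v\|_r=\Big(\fint_{B_r}|v|^2\Big)^{1/2}.
\]

\subsection{The fractional operator}

Fix $A\in\A_0$ and let $L=L_A$. Powers of $L$ are defined by the spectral theorem. With $R_\ell=(1+\ell^2L)^{-1}$ we have, for $0<s<1$,
\begin{equation}
\label{eq:bal}
L^{-s}=d_s\int_0^\infty\ell^{2s}R_\ell\dl,\qquad d_s=\frac{2\sin\pi s}{\pi}.
\end{equation}
We also need the interior Schauder estimate \cite[Theorems 8.17, 8.32 and Corollary 8.36]{GT}. If $A\in\A_\beta$, $0<\nu\le\beta$, and $Lw=g+\DIV V$ in $B_{2r}\subset\Omega$, then
\begin{equation}
\label{eq:schauder}
\|\nabla w\|_{L^\infty(B_r)}+r^\nu[\nabla w]_{\nu,B_r}
\lesssim \frac1r\inf_{c\in\R}\|w-c\|_{2r}+r\|g\|_{L^\infty(B_{2r})}+r^\nu[V]_{\nu,B_{2r}}.
\end{equation}

\begin{lemma}[resolvent estimates]
\label{lem:res}
Let $A\in\A_0$, $0\le\alpha\le1$ and $\hat\ell=\min\{\ell,1\}$, and let $K\subset\Omega$ be compact. Then
\begin{align}
\|R_\ell g\|_\infty&\le\min\{1,C\ell^{-2}\}\|g\|_\infty,\label{eq:R1}\\
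\|\ell^2R_\ell\DIV V\|_\infty&\lesssim\hat\ell\,\|V\|_\infty,\label{eq:R2}\\
\|R_\ell g-g\|_{L^\infty(K)}&\lesssim\hat\ell^{\,\alpha}\|g\|_{0,\alpha}.\label{eq:R3}
\end{align}
In particular, $L^{-s}$ is bounded on $L^\infty(\Omega)$ for $0\le s\le1$.
\end{lemma}

\begin{proof}
By the maximum principle $R_\ell$ is a contraction on $L^\infty(\Omega)$, and $L^{-1}$ and $L^{-1}\DIV$ are bounded on $L^\infty$ \cite[Theorem 8.16]{GT}. Since $\ell^2R_\ell=(1-R_\ell)L^{-1}$, we obtain \eqref{eq:R1}, as well as \eqref{eq:R2} and \eqref{eq:R3} for $\ell\ge1$.

Let $\ell\le1$ and let $w\in H_0^1(\Omega)$ solve $w+\ell^2Lw=g_0+\ell\DIV V$. Given $y\in\Omega$, test with $\rho^4w$, where $\rho=e^{-c|\cdot-y|/\ell}$. If $c$ is small in terms of the ellipticity constants, Young's inequality gives $\int\rho^4w^2\lesssim\int\rho^4(g_0^2+|V|^2)$. Local boundedness at scale $\ell$ \cite[Theorems 8.17 and 8.25]{GT} then yields
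\[
|w(y)|\lesssim\big\|\rho\,(|g_0|+|V|)\big\|_\infty.
\]
The case $g_0=0$ is \eqref{eq:R2}. Next let $\chi\in C_c^\infty(\Omega)$ equal one near $K$. For Lipschitz $g$, the function $w=R_\ell g-\chi g$ solves the equation above with $g_0=(1-\chi)g$ and $V=\ell A\nabla(\chi g)$. This proves \eqref{eq:R3} for $\alpha=1$. For general $\alpha$, split $g=g_1+g_2$ with $\|g_1\|_\infty+\ell\|g_2\|_\Lip\lesssim\ell^\alpha\|g\|_{0,\alpha}$. The last assertion follows from \eqref{eq:bal} and \eqref{eq:R1}.
\end{proof}

\section{The joint identification problem}
\label{sec:ident}

In this section we prove the upper bounds in \eqref{eq:main}. All balls are centered at a fixed Lebesgue point $x\in\Omega$ of $A$.

\subsection{The state at small scales}

Solutions of equations with measurable coefficients need not be close to affine functions to any order higher than one. At a Lebesgue point, however, every order below two is reached once $\polP$ is replaced by a space of $L$--harmonic functions.

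\begin{lemma}[regularity at a Lebesgue point]
\label{lem:reg}
Let $A\in\A_\beta$ and $0<\gamma<2$. There are $r_0\in(0,1)$, with $\bar B_{r_0}\subset\Omega$, and a finite dimensional space $\calH\subset H^1(B_{r_0})$ that contains the constants and has the following properties. If $0<r\le\ell\le r_0$, $v\in H^1(B_\ell)$ and $Lv\in L^\infty(B_\ell)$, then
\begin{equation}
\label{eq:excess}
E_r(v):=\inf_{h\in\calH}\|v-h\|_r\lesssim(r/\ell)^\gamma\big(\|v\|_\ell+\ell^2\|Lv\|_{L^\infty(B_\ell)}\big).
\end{equation}
There is a function $\kappa$, with $\kappa(r)\to0$ as $r\to0$, such that for each $h\in\calH$ and $r\le r_0$ some $q\in\polP$ satisfies
\begin{equation}
\label{eq:cone}
\|h-q\|_r\le\kappa(r)\,r\,|\nabla q|.
\end{equation}
If $\gamma<1+\beta$, we can take $\calH=\polP$.
\end{lemma}

\begin{proof}
If $\beta>0$ and $\gamma<1+\beta$, this follows from \eqref{eq:schauder}. In the remaining cases we use only that $A\in\A_0$. Set
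\[
p_r(v)=\fint_{B_r}\nabla v,\qquad e_r(v)=\|\nabla v-p_r(v)\|_r.
\]
Let $\bar v\in v+H_0^1(B_{r/2})$ solve the constant coefficient equation $\DIV(A(x)\nabla\bar v)=0$. The energy estimate, H\"older's inequality and Meyers' higher integrability of $\nabla v$ \cite{Meyers} give
\[
\|\nabla(v-\bar v)\|_{r/2}\lesssim\eta_r(v):=\delta(r)\|\nabla v\|_r+r\|Lv\|_{L^\infty(B_r)}.
\]
Here $\delta$ is nondecreasing, and $\delta(r)\to0$ as $r\to0$ because $x$ is a Lebesgue point. Interior estimates for $\bar v$ imply, for $\vartheta\le1/4$,
\begin{equation}
\label{eq:step}
\|\nabla v\|_{\vartheta r}\le C_0\|\nabla v\|_r+C_\vartheta\eta_r(v),\qquad
e_{\vartheta r}(v)\le C_0\vartheta\,e_r(v)+C_\vartheta\eta_r(v),
\end{equation}
with $C_0$ independent of $\vartheta$. We shall find $\vartheta$, $r_0$ and $\calH$ such that the quantity $Z_r=\inf_{h\in\calH}\|\nabla(v-h)\|_r$ satisfies
\begin{equation}
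\label{eq:iter}
Z_{\vartheta r}\le\tfrac12\vartheta^{\gamma-1}Z_r+C_\vartheta r\|Lv\|_{L^\infty(B_r)},\qquad r=\vartheta^ir_0\le\ell.
\end{equation}
Since $\gamma<2$, iteration then gives $Z_r\lesssim(r/\ell)^{\gamma-1}(\|\nabla v\|_{\ell/2}+\ell\|Lv\|_{L^\infty(B_\ell)})$ for $r\le\ell/2$. The Poincar\'e and Caccioppoli inequalities yield \eqref{eq:excess}, which is trivial for $r>\ell/2$.

If $\gamma<1$, the first inequality in \eqref{eq:step} gives \eqref{eq:iter} with $\calH=\R$, on choosing first $\vartheta$ and then $r_0$ small. Hence \eqref{eq:excess} holds with $\calH=\polP$ too.

Let $1\le\gamma<2$. Fix $\vartheta$ with $C_0\vartheta\le\vartheta^{\gamma-1}/8$ and set $\kappa_0=\vartheta^{n/2+1}/4$. Let $\calH$ consist of the solutions of $Lh=0$ in $B_{r_0}$ with affine boundary values. Then $p_{r_0}(h)$ is the slope of the boundary values, and $e_{r_0}(h)\lesssim\|A-A(x)\|_{r_0}|p_{r_0}(h)|$. Put $\kappa_{i+1}=\kappa_i/4+4C_\vartheta\delta(\vartheta^ir_0)$. For small $r_0$ we have $\kappa_i\le\kappa_0$ and $\kappa_i\to0$, and we claim that
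\begin{equation}
\label{eq:cone2}
e_r(h)\le\kappa_i|p_r(h)|,\qquad r=\vartheta^ir_0,\quad h\in\calH.
\end{equation}
This is true for $i=0$. If it holds at $r$ then, for $\vartheta r\le\rho\le r$, both $e_\rho(h)$ and $|p_\rho(h)-p_r(h)|$ are at most $\vartheta^{-n/2}e_r(h)$. Hence
\begin{equation}
\label{eq:slope}
|p_\rho(h)|\ge\tfrac12|p_r(h)|,\qquad e_\rho(h)\le2\vartheta^{-n/2}\kappa_i|p_\rho(h)|.
\end{equation}
By \eqref{eq:step}, $e_{\vartheta r}(h)\le(\kappa_i/8+2C_\vartheta\delta(r))|p_r(h)|\le\kappa_{i+1}|p_{\vartheta r}(h)|$, which proves the claim. Now \eqref{eq:slope} and Poincar\'e's inequality give \eqref{eq:cone}. Moreover, by \eqref{eq:slope} the kernel of $p_\rho:\calH\to\R^n$ consists of the constants, so $p_\rho$ is onto.

To prove \eqref{eq:iter}, subtract an element of $\calH$ from $v$ so that $\|\nabla v\|_r=Z_r$. Choose $h\in\calH$ with $p_{\vartheta r}(h)=p_{\vartheta r}(v)$. By \eqref{eq:step} and \eqref{eq:cone2},
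\[
Z_{\vartheta r}\le e_{\vartheta r}(v)+e_{\vartheta r}(h)
\le\big(C_0\vartheta+C_\vartheta\delta(r_0)+\kappa_0\vartheta^{-n/2}\big)Z_r+C_\vartheta r\|Lv\|_{L^\infty(B_r)}.
\]
This implies \eqref{eq:iter} when $r_0$ is small.
\end{proof}

We now compute the response to an oscillating source, modulo $\calH$.

\begin{proposition}[local response]
\label{prop:response}
Let $0\le2s<\gamma<2$ and $0<\eta<\min\{1,\gamma-2s\}$, and let $E_r$ be as in Lemma~\ref{lem:reg}. For $r\le r_0$,
\begin{equation}
\label{eq:resp1}
E_r(L^{-s}g)\lesssim r^{2s}\|g\|_\infty,\qquad E_r(L^{-s}g)\lesssim r^{2s+\eta}\|g\|_\Lip.
\end{equation}
If $\xi\ne0$ and $g_r(y)=\cos(\xi\cdot y/r)$ then, as $r\to0$,
\begin{equation}
\label{eq:resp2}
E_r\big(L^{-s}g_r-r^{2s}(\xi\cdot A(x)\xi)^{-s}g_r\big)=o(r^{2s}).
\end{equation}
\end{proposition}

\begin{proof}
The case $s=0$ is immediate, so let $s>0$. We claim that, for all $\ell>0$,
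\begin{equation}
\label{eq:Eres}
\begin{aligned}
E_r(R_\ell g)&\lesssim\min\{1,(r/\ell)^\gamma\}\|g\|_\infty,\\
E_r(R_\ell g)&\lesssim\max\{r,\ell\}^\eta\min\{1,(r/\ell)^\gamma\}\|g\|_\Lip.
\end{aligned}
\end{equation}
Recall that $\ell^2LR_\ell g=g-R_\ell g$. The first bound follows from \eqref{eq:R1} if $\ell\le r$, and from \eqref{eq:excess} if $r\le\ell\le r_0$. In these two ranges the second bound follows in the same way, using $R_\ell g-g(x)$ in place of $R_\ell g$ and \eqref{eq:R3} in place of \eqref{eq:R1}. If $\ell>r_0$, then \eqref{eq:excess} on $B_{r_0}$ gives $E_r(R_\ell g)\lesssim r^\gamma\ell^{-2}\|g\|_\infty$, which implies both bounds. Since $E_r$ is a seminorm, \eqref{eq:bal} and \eqref{eq:Eres} yield \eqref{eq:resp1}.

Let $a=\xi\cdot A(x)\xi$. By \eqref{eq:bal}, the left side of \eqref{eq:resp2} is at most
\[
d_sr^{2s}\int_0^\infty\tau^{2s}E_r(w_{r,\tau})\frac{\mathrm d\tau}{\tau},\qquad
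w_{r,\tau}=R_{\tau r}g_r-\frac{g_r}{1+\tau^2a}.
\]
We have $E_r(w_{r,\tau})\lesssim\min\{1,\tau^{-\gamma}\}$ by \eqref{eq:Eres}. By dominated convergence, it suffices to show that $\|w_{r,\tau}\|_r\to0$ for fixed $\tau$. Denote by $W_r$, $A_r$ and $G_r$ the compositions of $w_{r,\tau}$, $A$ and $g_r$ with $z\mapsto x+rz$. Then $|W_r|\le2$ and, for $|z|<r_0/r$,
\[
W_r-\tau^2\DIV(A_r\nabla W_r)=\frac{\tau^2}{1+\tau^2a}\DIV\big((A_r-A(x))\nabla G_r\big).
\]
Caccioppoli's inequality bounds $W_r$ in $H^1_{\rm loc}(\R^n)$, and $A_r\to A(x)$ in $L^2_{\rm loc}(\R^n)$. Every limit point $W$ is therefore a bounded entire solution of $W=\tau^2\DIV(A(x)\nabla W)$. The Fourier transform shows that $W=0$. Thus $W_r\to0$ in $L^2_{\rm loc}(\R^n)$.
\end{proof}

\subsection{Reconstruction and uniqueness}

We isolate the property of \eqref{eq:explicit} that we use.

\begin{definition}[probing sources]
\label{def:probing}
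We call $\bff\in C(\bar\Omega)^m$ probing if, for each $\theta\in\Theta$, there are $r_k\downarrow0$, $\epsilon_k\in(0,1]$ and Lipschitz functions $g_{j,k}$ such that, for $j=1,\dots,m$ and every $\eta>0$,
\begin{equation}
\label{eq:probing}
\|f_j-g_{j,k}-\epsilon_k\cos(j\,\theta\cdot y/r_k)\|_\infty=o(\epsilon_k),\qquad
r_k^\eta\,(1+\|g_{j,k}\|_\Lip)=o(\epsilon_k).
\end{equation}
\end{definition}

\begin{lemma}[existence and genericity]
\label{lem:generic}
For every $m$, the sources \eqref{eq:explicit} are probing, and the probing families contain a dense $G_\delta$ subset of $C(\bar\Omega)^m$.
\end{lemma}

\begin{proof}
Along the indices with $\theta_k=\theta$, take $r_k=2^{-k!}$ and $\epsilon_k=1/k!$, and let $g_{j,k}$ be the sum of the first $k-1$ terms. Its Lipschitz norm is $O(2^{(k-1)!})$ and the tail of the series is $O(1/(k+1)!)$, so \eqref{eq:probing} holds.

Let $O_{k,\theta}$ be the set of $\bff$ for which there are $r<1/k$, $\epsilon\le1$ and Lipschitz $g_j$ that make both left sides in \eqref{eq:probing}, with $\eta=1/k$, smaller than $\epsilon/k$. This set is open. It is dense, because it contains $(g_j+\epsilon\cos(j\theta\cdot y/r))_j$ for any $g_j$ and $\epsilon$ once $r$ is small. Every element of $\bigcap_{k,\theta}O_{k,\theta}$ is probing.
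\end{proof}

\begin{assumption}[enough sources]
\label{ass:enough}
The family $\bff$ is probing, $0\le s<1$, and either {\rm(a)} $m=1$ and $2s<1+\beta$, or {\rm(b)} $m=n+1$.
\end{assumption}

Let $\omega\subset\Omega$ be measurable and let $x$ be a density point of $\omega$. Fix $\theta\in\Theta$, with the sequences $r_k$ and $\epsilon_k$ of Definition~\ref{def:probing}. Let $\Pi_k$ be the orthogonal projection of $L^2(\omega\cap B_{r_k})$ onto $\polP$, and let
\[
D_k(v)=|B_{r_k}|^{-1/2}\|v-\Pi_kv\|_{L^2(\omega\cap B_{r_k})}
\]
be the residual of the best affine fit. In case (a) set $\bfc_k=1$. In case (b) let $\bfc_k\in\R^{n+1}$ be any unit vector that solves the $n$ linear equations
\begin{equation}
\label{eq:ck}
\nabla\Pi_k(\bfc_k\cdot\bfu)=0.
\end{equation}
Both $\bfc_k$ and $D_k(\bfc_k\cdot\bfu)$ are computed from $\bfu|_\omega$ alone.

\begin{theorem}[reconstruction]
\label{thm:recon}
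Let Assumption~\ref{ass:enough} hold, and let $A\in\A_\beta$ and $\bfu=\calS(s,A)$. At every density point $x$ of $\omega$ that is a Lebesgue point of $A$, and for every $\theta\in\Theta$,
\begin{equation}
\label{eq:recon}
s=\lim_{k\to\infty}\frac{\log D_k(\bfc_k\cdot\bfu)}{2\log r_k},\qquad
(\theta\cdot A(x)\theta)^{-s}=\lim_{k\to\infty}\frac{D_k(\bfc_k\cdot\bfu)}{\epsilon_kr_k^{2s}D_k(\psi_k)},
\end{equation}
where $\psi_k(y)=\sum_{j=1}^mc_{k,j}\,j^{-2s}\cos(j\,\theta\cdot y/r_k)$.
\end{theorem}

\begin{proof}
Under the substitution $y=x+r_kz$, the span of $\polP$ and the functions $\cos(j\theta\cdot y/r_k)$, $\sin(j\theta\cdot y/r_k)$, $j\le m$, becomes a fixed finite dimensional space. Since $x$ is a density point, the norms of $L^2(B_{r_k})$ and $L^2(\omega\cap B_{r_k})$ are uniformly equivalent on this span for large $k$. The trigonometric functions are linearly independent modulo $\polP$, and $|\bfc_k|=1$. Consequently
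\begin{equation}
\label{eq:findim}
1\lesssim D_k(\psi_k)\le\|\psi_k\|_{r_k}\lesssim1,\qquad r_k|\nabla\Pi_kv|\lesssim\|v\|_{r_k}\quad\forall v\in L^2(B_{r_k}).
\end{equation}

Apply Lemma~\ref{lem:reg} with some $\gamma>2s$. In case (a) take $\gamma<1+\beta$ and $\calH=\polP$. We claim that
\begin{equation}
\label{eq:claim}
\bfc_k\cdot\bfu=w_k+h_k,\quad h_k\in\calH\qquad\Longrightarrow\qquad D_k(h_k)=o(1)\,\|w_k\|_{r_k}.
\end{equation}
In case (a), $D_k(h_k)=0$. In case (b), let $q_k$ be given by \eqref{eq:cone} for $h_k$ and $r_k$. By \eqref{eq:ck} we have $\nabla q_k=\nabla\Pi_k(q_k-h_k-w_k)$, so \eqref{eq:findim} gives
\[
r_k|\nabla q_k|\lesssim\kappa(r_k)\,r_k|\nabla q_k|+\|w_k\|_{r_k}.
\]
For large $k$ the first term on the right can be absorbed. Then $D_k(h_k)\le\|h_k-q_k\|_{r_k}\lesssim\kappa(r_k)\|w_k\|_{r_k}$, as claimed.

Split $f_j$ as in \eqref{eq:probing}. Apply \eqref{eq:resp1} to $g_{j,k}$ and to the remainder, and \eqref{eq:resp2}, with $\xi=j\theta$, to the cosine. We obtain $h_k\in\calH$ such that
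\[
\big\|\bfc_k\cdot\bfu-h_k-\epsilon_kr_k^{2s}(\theta\cdot A(x)\theta)^{-s}\psi_k\big\|_{r_k}=o(\epsilon_kr_k^{2s}).
\]
With \eqref{eq:findim} and \eqref{eq:claim}, this gives the second formula in \eqref{eq:recon}. The first follows from it, because $\log\epsilon_k/\log r_k\to0$ by \eqref{eq:probing}.
\end{proof}

\begin{corollary}[uniqueness]
\label{cor:unique}
Let Assumption~\ref{ass:enough} hold with $s>0$. Then \eqref{eq:determining} holds for all $A,\tilde A\in\A_\beta$, all $t\in[0,1]$ and every measurable $\omega\subset\Omega$ of positive measure.
\end{corollary}

\begin{proof}
Let $x$ be a density point of $\omega$ and a Lebesgue point of both matrices. Suppose that $t\ne s$, and label the two pairs $(s_0,A_0)$ and $(s_1,A_1)$ so that $s_0<s_1$. Since $s_0\le s$, Assumption~\ref{ass:enough} holds for $s_0$ and for some $\sigma\in(s_0,s_1)$. The states $\calS(s_1,A_1)$ are the images under $L_{A_1}^{-\sigma}$ of the bounded functions $L_{A_1}^{\sigma-s_1}f_j$. The first estimate in \eqref{eq:resp1} and the proof of \eqref{eq:claim}, for the pair $(\sigma,A_1)$, give $D_k(\bfc_k\cdot\bfu)\lesssim r_k^{2\sigma}$. This contradicts the first formula in \eqref{eq:recon} for $(s_0,A_0)$.

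Hence $t=s$, and the second formula gives $\theta\cdot A(x)\theta=\theta\cdot\tilde A(x)\theta$ for all $\theta\in\Theta$. By symmetry, $A(x)=\tilde A(x)$.
\end{proof}

\subsection{Optimization with respect to order and diffusion}

We can now treat the joint problem suggested in \cite{AOS}. Fix $0<\lambda<\Lambda$ and a set $\omega\subset\Omega$ of positive measure, and let $\mathcal M=\{A\in\A_0:\lambda I\le A\le\Lambda I\}$. Given data $\bfu_d\in L^2(\omega)^m$ and $\mu>0$, we minimize
\[
J(t,\tilde A)=\frac12\|\calS(t,\tilde A)-\bfu_d\|_{L^2(\omega)}^2+\frac\mu2\|\tilde A\|_{L^2(\omega)}^2
\]
over $[0,1]\times\mathcal M$, where matrices carry the Frobenius norm. No barrier on the order and no smallness of the data are required.

\begin{theorem}[existence and convergence of minimizers]
\label{thm:ls}
The functional $J$ has a minimizer. Let Assumption~\ref{ass:enough} hold with $\beta=0$ and $s>0$, and let $A\in\mathcal M$. Let $(t_k,A_k)$ be minimizers for parameters $\mu_k$ and data within distance $\delta_k$ of $\calS(s,A)$ in $L^2(\omega)$. If $\mu_k\to0$ and $\delta_k^2/\mu_k\to0$, then $t_k\to s$ and $A_k\to A$ in $L^2(\omega)$.
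\end{theorem}

\begin{proof}
We use $H$--convergence as in \cite{DH1}. Every sequence $(t_k,A_k)$ in $[0,1]\times\mathcal M$ has a subsequence along which $t_k\to t$, $A_k\rightharpoonup\bar A$ in $L^2(\Omega)$, and $T_k=L_{A_k}^{-1}\to T=L_{A_*}^{-1}$ strongly as operators on $L^2(\Omega)$. Here $A_*\in\mathcal M$ and $A_*\le\bar A$; see \cite{Tartar}. Since $z^{1+t_k}\to z^{1+t}$ uniformly on bounded subsets of $[0,\infty)$, polynomial approximation gives
\[
T_k^{t_k}Tg=T_k^{1+t_k}g+o(1)\to T^tTg\qquad\forall g\in L^2(\Omega).
\]
The range of $T$ is dense, so $\calS(t_k,A_k)\to\calS(t,A_*)$ in $L^2(\Omega)$. Moreover,
\[
|\bar A|^2-|A_*|^2=\operatorname{tr}\big((\bar A-A_*)(\bar A+A_*)\big)\ge0,
\]
with equality only where $\bar A=A_*$. Applied to a minimizing sequence, these facts prove existence.

For the second assertion, comparison with $(s,A)$ gives $\calS(t_k,A_k)\to\calS(s,A)$ in $L^2(\omega)$ and $\limsup\|A_k\|_{L^2(\omega)}\le\|A\|_{L^2(\omega)}$. Along any subsequence as above, Corollary~\ref{cor:unique} yields $t=s$ and $A_*=A$ on $\omega$. Therefore
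\[
\|A\|_{L^2(\omega)}\le\|\bar A\|_{L^2(\omega)}\le\liminf\|A_k\|_{L^2(\omega)}\le\limsup\|A_k\|_{L^2(\omega)}\le\|A\|_{L^2(\omega)}.
\]
Thus $\bar A=A$ on $\omega$ and the convergence is strong.
\end{proof}

\section{The number of sources}
\label{sec:number}

We now show that Corollary~\ref{cor:unique} is sharp. We prove that, where the gradients of the states are linearly independent, the map from matrices to states is a submersion once finitely many small balls are removed from the observation set. We then construct, for $s>1/2$ and at most $n$ independent sources, a medium in which the gradients are independent on most of $\Omega$. In sections~\ref{sub:diff} and \ref{sub:flex} we assume the following.

\begin{assumption}[at or above the threshold]
\label{ass:above}
We have $0<s<1$, $0<\beta<1$, $0\le\alpha\le1$ and $2s+\alpha\ge1+\beta$. Moreover, $A\in\A_\beta$ and $\|\bff\|_{0,\alpha}<\infty$.
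\end{assumption}

Only $\alpha=0$, that is, bounded sources, is needed for \eqref{eq:main}.

\subsection{Differentiability with respect to the matrix}
\label{sub:diff}

Let $K\subset\Omega$ be the closure of a smooth open set. Let $X_\nu$ be the space of symmetric matrix fields in $C^\nu(\R^n)$ with support in $K$, and let $Y=C^{1,\beta}(K)^m$. For $0<\nu<1$ we use the Besov space $\C^{\nu-1}=B^{\nu-1}_{\infty,\infty}(\R^n)$. Its norm is $\sup_{j\ge0}2^{j(\nu-1)}\|P_jg\|_{L^\infty}$, where $P_j$ are the inhomogeneous Littlewood--Paley projections. Equivalently, it is the space of distributions $g+\DIV V$ with $g\in L^\infty$ and $V\in C^\nu$; see \cite[Chapter 2]{BCD}.

By \eqref{eq:schauder}, $L^{-1}:\C^{\beta-1}\to C^{1,\beta}(K)$ is bounded. Extension by zero embeds $L^\infty(\Omega)$ compactly in $\C^{\beta-1}$, and so
\begin{equation}
\label{eq:compact}
L^{-1}:L^\infty(\Omega)\to C^{1,\beta}(K)\quad\text{is compact}.
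\end{equation}

\begin{proposition}[properties of $\calS$]
\label{prop:diff}
Under Assumption~\ref{ass:above}, the map $H\mapsto\calS(s,A+H)$ is analytic from a neighborhood of zero in $X_\beta$ to $Y$. Its derivative at zero is $\calT+\calK$, where $\calK$ is compact and, with $\bfu=\calS(s,A)$,
\[
(\calT H)_j=L^{-1}\DIV(H\nabla u_j).
\]
If $2s+\alpha>1+\beta$, then $(t,H)\mapsto\calS(t,A+H)\in Y$ is analytic near $(s,0)$.
\end{proposition}

\begin{proof}
It suffices to treat one source $f$. Let $K'\subset\Omega$ be the closure of a smooth open neighborhood of $K$, and let $\chi\in C_c^\infty(\operatorname{int}K')$ equal one near $K$. We first work with the smaller exponent $\nu=\beta/2$ and the norms
\[
|V|_\ell=\|V\|_{L^\infty(K')}+\hat\ell^{\,\nu}[V]_{\nu,K'}.
\]
For $H\in X_\nu$ define
\[
w_{\ell,0}=R_\ell f,\qquad w_{\ell,i+1}=\ell^2R_\ell\DIV(H\nabla w_{\ell,i}).
\]
Then $w_{\ell,i}$ is a homogeneous polynomial of degree $i$ in $H$. If $\|H\|_\infty$ is small, the energy estimate shows that $\sum_iw_{\ell,i}$ converges in $H_0^1(\Omega)$ to $(1+\ell^2L_{A+H})^{-1}f$.

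We apply \eqref{eq:schauder} on balls of radius $c\hat\ell$ centered in $K'$. With \eqref{eq:R1} and \eqref{eq:R3} it gives $\hat\ell\,|\nabla w_{\ell,0}|_\ell\lesssim b_\ell:=\min\{\ell^\alpha,\ell^{-2}\}$. If $V$ is supported in $K$, then $w=\ell^2R_\ell\DIV V$ solves $Lw=\DIV V-\ell^{-2}w$, and with \eqref{eq:R2} it gives $\|w\|_\infty+\hat\ell\,|\nabla w|_\ell\lesssim\hat\ell\,|V|_\ell$. By induction, with $M=C\|H\|_{X_\nu}$ and constants independent of $i$,
\begin{equation}
\label{eq:wi}
\hat\ell\,|\nabla w_{\ell,i}|_\ell\lesssim M^ib_\ell\quad(i\ge0),\qquad
\|w_{\ell,i}\|_\infty\lesssim M^ib_\ell\quad(i\ge1).
\end{equation}
Hence $\|w_{\ell,i}\|_{C^{1,\nu}(K')}\lesssim M^i\min\{\ell^{\alpha-1-\nu},\ell^{-2}\}$. Since $2s+\alpha>1+\nu$, formula \eqref{eq:bal} shows that $u_H=L_{A+H}^{-s}f$ is an analytic function of $H\in X_\nu$, near zero, with values in $C^{1,\nu}(K')$.

Next we improve the regularity of $L_{A+H}u_H$. Put $g_{\ell,0}=f-w_{\ell,0}$ and $g_{\ell,i}=-w_{\ell,i}$ for $i\ge1$. In the sense of distributions,
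\begin{equation}
\label{eq:Lu}
\chi L_{A+H}u_H=d_s\sum_{i\ge0}\int_0^\infty\ell^{2s-2}\chi g_{\ell,i}\dl.
\end{equation}
By \eqref{eq:R3} and \eqref{eq:wi}, $\|\chi g_{\ell,i}\|_\infty\lesssim M^i\hat\ell^{\,\alpha}$. On the other hand, with $w_{\ell,-1}=0$,
\[
g_{\ell,i}=-\ell^2\DIV(A\nabla w_{\ell,i}+H\nabla w_{\ell,i-1}),
\]
so that $\|\chi g_{\ell,i}\|_{\C^{\nu-1}}\lesssim M^i\ell^{\alpha+1-\nu}$ for $\ell\le1$. Using $2s+\alpha\ge1+\beta$ and $\nu<\beta<1$, we get
\begin{align*}
\int_0^\infty\ell^{2s-2}\|P_j(\chi g_{\ell,i})\|_{L^\infty}\dl
&\lesssim M^i\Big(1+\int_0^1\ell^{\beta-1}\min\{1,(2^j\ell)^{1-\nu}\}\dl\Big)\\
&\lesssim M^i\,2^{j(1-\beta)}.
\end{align*}
Thus \eqref{eq:Lu} is a convergent power series in $H\in X_\nu$ with values in $\C^{\beta-1}$. Since $H\nabla\chi=0$, the same is true of
\[
\Gamma(H):=L_{A+H}(\chi u_H)=\chi L_{A+H}u_H-A\nabla\chi\cdot\nabla u_H-\DIV(u_HA\nabla\chi).
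\]

Now let $H\in X_\beta$. Estimate \eqref{eq:schauder} for $A+H$ gives $u_H\in C^{1,\beta}(K)$, and on $K$ we have
\[
u_H-L^{-1}\DIV(H\nabla u_H)=L^{-1}\Gamma(H).
\]
For small $H$ the operator on the left is inverted on $C^{1,\beta}(K)$ by a Neumann series. This proves analyticity, and the derivative at zero is $\calT+L^{-1}\Gamma'(0)$. The last operator is compact on $X_\beta$, because it is bounded on $X_\nu$.

If $2s+\alpha>1+\beta$, all the estimates hold uniformly when $s$ is replaced by a nearby complex number $t$. Cauchy's estimates then give joint analyticity.
\end{proof}

\subsection{Indistinguishable models}
\label{sub:flex}

By Proposition~\ref{prop:diff}, the set
\[
G=\{y\in\Omega:\ \nabla u_1(y),\dots,\nabla u_m(y)\text{ are linearly independent}\}
\]
is open. For a compact set $F\subset K$, let $Y_F=\{W\in Y:W=0\text{ on }F\}$.

\begin{lemma}[range and kernel]
\label{lem:range}
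Let Assumption~\ref{ass:above} hold. If $F\subset G\cap\operatorname{int}K$ is compact, then $(\calT+\calK)X_\beta+Y_F$ has finite codimension in $Y$. For every ball in $G\cap\operatorname{int}K$, the elements of $\ker\calT$ supported in that ball form an infinite dimensional space.
\end{lemma}

\begin{proof}
Each point of $G\cap\operatorname{int}K$ is the center of a ball $B\Subset G\cap\operatorname{int}K$ near whose closure $u_1,\dots,u_m$, completed by $n-m$ linear functions, form a $C^{1,\beta}$ diffeomorphism $\Psi$. For a vector field $V$ on $B$ and a symmetric matrix field $\Sigma$ on $\Psi(B)$, set
\[
V^\Psi=\Big(\frac{D\Psi\,V}{|\det D\Psi|}\Big)\circ\Psi^{-1},\qquad
H_\Sigma=|\det D\Psi|\,D\Psi^{-1}(\Sigma\circ\Psi)D\Psi^{-T}.
\]
These operations preserve the class $C^\beta$. A change of variables and the identity $\nabla u_j=D\Psi^T\bfe_j$ give
\begin{equation}
\label{eq:piola}
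\int_BV\cdot\nabla(\phi\circ\Psi)=\int_{\Psi(B)}V^\Psi\cdot\nabla\phi,\qquad
(H_\Sigma\nabla u_j)^\Psi=\Sigma\bfe_j\quad(j\le m).
\end{equation}

For $\phi\in C_c^\infty(\Psi(B))$, take $\Sigma_{11}=\partial_2^2\phi$, $\Sigma_{22}=\partial_1^2\phi$, $\Sigma_{12}=\Sigma_{21}=-\partial_1\partial_2\phi$, and all other entries zero. The columns of $\Sigma$ are divergence free, so $\calT H_\Sigma=0$ by \eqref{eq:piola}. This proves the second assertion.

Fix $\zeta\in C_c^\infty(B)$, and $\tilde\zeta\in C_c^\infty(\Psi(B))$ equal to one near $\Psi(\operatorname{supp}\zeta)$. Given $W\in Y$, let $V_j=-A\nabla(\zeta W_j)$ for $j\le m$, so that $L^{-1}\DIV V_j=\zeta W_j$, and let $V_j=0$ for $m<j\le n$. In a ball that contains $\Psi(\bar B)$, solve the Lam\'e system
\[
\DIV\big((Dz+Dz^T)\bfe_j\big)=\DIV V_j^\Psi,\qquad j=1,\dots,n,
\]
with zero boundary values. By the interior Schauder estimates for systems with constant coefficients \cite[Chapter 5]{GM}, $\Sigma=\tilde\zeta\,(Dz+Dz^T)$ satisfies $\|\Sigma\|_{C^\beta}\lesssim\|W\|_Y$. Also,
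\[
\DIV(\Sigma\bfe_j)=\DIV V_j^\Psi+(Dz+Dz^T)\bfe_j\cdot\nabla\tilde\zeta.
\]
By \eqref{eq:piola}, $\DIV(H_\Sigma\nabla u_j)=\DIV V_j+g_j$ in $\Omega$, with $\|g_j\|_\infty\lesssim\|W\|_Y$. In view of \eqref{eq:compact}, the linear map $W\mapsto\calT H_\Sigma-\zeta W$ is compact on $Y$.

Cover $F$ by finitely many such balls, with cutoffs whose sum $\zeta_F$ equals one on $F$. Adding the maps $W\mapsto H_\Sigma$, we obtain a bounded operator $\mathcal Q:Y\to X_\beta$ for which
\[
W\mapsto(\calT+\calK)\mathcal QW+(1-\zeta_F)W
\]
is a compact perturbation of the identity. Its range has finite codimension and is contained in $(\calT+\calK)X_\beta+Y_F$.
\end{proof}

We recall the Lyusternik--Graves theorem \cite[Chapter 5]{DR}. Let $\mathcal F$ be a $C^1$ map between Banach spaces whose derivative at $z_0$ is onto. Then there is $C_*$ such that, for all $z$ near $z_0$ and $y$ near $\mathcal F(z_0)$, some $z'$ satisfies
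\begin{equation}
\label{eq:LG}
\mathcal F(z')=y,\qquad\|z'-z\|\le C_*\|\mathcal F(z)-y\|.
\end{equation}

\begin{theorem}[nonuniqueness]
\label{thm:flex}
Let Assumption~\ref{ass:above} hold, let $G\neq\emptyset$, and let $\varepsilon>0$. There is a nonempty open set $\omega\subset G$, with $|G\setminus\omega|<\varepsilon$, that has the following properties.
\begin{enumerate}
\item[\rm(i)] There are $\tilde A\in\A_\beta$, arbitrarily close to $A$ in $C^\beta$, such that $\calS(s,\tilde A)=\calS(s,A)$ on $\omega$ but $\tilde A\not\equiv A$ on $\omega$.
\item[\rm(ii)] If $2s+\alpha>1+\beta$, then for every $t$ sufficiently close to $s$ there is $A_t\in\A_\beta$ such that $\calS(t,A_t)=\calS(s,A)$ on $\omega$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $\varepsilon<|G|$. Choose a compact set $F\subset G$ with $|G\setminus\operatorname{int}F|<\varepsilon/2$, and then $K$ with $F\subset\operatorname{int}K$. By Lemma~\ref{lem:range}, the space $Y'=(\calT+\calK)X_\beta+Y_F$ has finite codimension $d$.

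Suppose that $d>0$. By a partition of unity, some $W\in Y\setminus Y'$ is supported in an open ball $B$ of arbitrarily small radius. Since $W\in Y_{F\setminus B}$, replacing $F$ by $F\setminus B$ lowers the codimension. After at most $d$ such steps we have
\[
(\calT+\calK)X_\beta+Y_F=Y,\qquad|G\setminus\omega|<\varepsilon,\qquad\omega:=\operatorname{int}F.
\]
Let $\mathcal F(t,H)$ be the class of $\calS(t,A+H)$ in the Banach space $Y/Y_F$. By Proposition~\ref{prop:diff}, $\mathcal F(s,\cdot)$ is $C^1$ near zero and its derivative at zero is onto.

To prove (i), fix a ball $B\Subset\omega$ and let $C_*$ be the constant in \eqref{eq:LG} for $\mathcal F(s,\cdot)$. A compact operator is not bounded below on an infinite dimensional space. Lemma~\ref{lem:range} therefore provides $H_0\in\ker\calT$, supported in $B$, with $\|H_0\|_{C^\beta(\bar B)}=1$ and $\|\calK H_0\|_Y<1/(2C_*)$. For small $\tau>0$ we have $\|\mathcal F(s,\tau H_0)-\mathcal F(s,0)\|\le\tau/(2C_*)$. By \eqref{eq:LG} there is $H$ with $\mathcal F(s,H)=\mathcal F(s,0)$ and $\|H-\tau H_0\|_{X_\beta}\le\tau/2$. In particular $H\not\equiv0$ on $B$, and $\tilde A=A+H$ has the required properties.

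To prove (ii), apply \eqref{eq:LG} to the map $(t,H)\mapsto(t,\mathcal F(t,H))$ at $(s,0)$, with target $(t,\mathcal F(s,0))$.
\end{proof}

\subsection{Media with independent gradients}
\label{sub:rank}

For a given medium, $G$ may be empty; radial sources for the Laplacian in a ball give an example when $m\ge2$. We overcome this by a change of variables, which amounts to rearranging the sources. Let $\mathcal D$ be the group of smooth volume preserving diffeomorphisms of $\Omega$ that equal the identity near $\partial\Omega$. For a cube, the following lemma is contained in \cite{BG}.

\begin{lemma}[rearrangements]
\label{lem:rearr}
Let $p\ge0$ be bounded and measurable on $\Omega\times\Omega$, with $\int_\Omega p(\cdot,z)\diff z=\int_\Omega p(z,\cdot)\diff z=1$. There are $\Phi_k\in\mathcal D$ such that $f\circ\Phi_k\rightharpoonup\int_\Omega p(\cdot,z)f(z)\diff z$ in $L^2(\Omega)$ for every $f\in L^2(\Omega)$.
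\end{lemma}

\begin{proof}
All the operators involved are contractions on $L^2(\Omega)$. It therefore suffices, given disjoint dyadic cubes $Q_1,\dots,Q_l\Subset\Omega$, to find $\Phi\in\mathcal D$ with $|Q_i\cap\Phi^{-1}(Q_j)|$ arbitrarily close to $p_{ij}=\int_{Q_i\times Q_j}p$. If we include $Q_0=\Omega\setminus\bigcup_iQ_i$, the $i$th row and column sums of $(p_{ij})$ equal $|Q_i|$.

Since $\Omega$ is connected, it contains a union of much smaller congruent dyadic cubes, connected through faces, that covers $Q_1,\dots,Q_l$ and all but an arbitrarily small part of $\Omega$. By rounding, some permutation of the small cubes moves a volume close to $p_{ij}$ from $Q_i$ to $Q_j$, for all $i$ and $j$. This permutation is a product of transpositions of adjacent cubes. As all maps preserve measure, it remains to realize one such transposition by an element of $\mathcal D$, up to a set of arbitrarily small measure.

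Write the union of the two cubes as $S\times Q'$, where $S\subset\R^2$ is a rectangle centered at the origin and $Q'\subset\R^{n-2}$ is a cube, absent if $n=2$. The half turn $(y,y')\mapsto(-y,y')$ exchanges the cubes. Let $\mathsf n$ be a norm on $\R^2$, smooth away from the origin, whose unit ball lies in $S$ and nearly fills it. By homogeneity and symmetry, the flow of $\nabla^\perp\mathsf n^2$ equals $-\mathrm{id}$ at some time $T$. Let $\zeta\in C_c^\infty((0,1)\times\operatorname{int}Q')$ equal one outside a small set. The field $T\zeta(\mathsf n(y),y')\,(\nabla^\perp\mathsf n^2(y),0)$ is divergence free and preserves $\mathsf n(y)$ and $y'$. Its time one map is the required element of $\mathcal D$.
\end{proof}

\begin{lemma}[independent gradients]
\label{lem:rank}
Let $1/2<s<1$ and $1\le m\le n$, and let $f_1,\dots,f_m\in L^\infty(\Omega)$ be linearly independent. For every $\varepsilon>0$ there is $A\in\A_0\cap C^\infty(\bar\Omega)$ for which $|\Omega\setminus G|<\varepsilon$.
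\end{lemma}

\begin{proof}
For $\Phi\in\mathcal D$ let $A=(D\Phi D\Phi^T)\circ\Phi^{-1}$. Composition with $\Phi$ is unitary on $L^2(\Omega)$ and intertwines $L_A$ with $-\Delta$. Hence
\[
(L_A^{-s}f)\circ\Phi=(-\Delta)^{-s}(f\circ\Phi).
\]
Let $K$ be as in section~\ref{sub:diff}, with $|\Omega\setminus K|<\varepsilon/2$. Since $s>1/2$, \eqref{eq:bal} and \eqref{eq:wi} show that $(-\Delta)^{-s}$ maps $L^\infty(\Omega)$ boundedly into $C^{1,\nu}(K)$ for some $\nu>0$. Thus, if $f_j\circ\Phi_k\rightharpoonup g_j$, then $(-\Delta)^{-s}(f_j\circ\Phi_k)\to(-\Delta)^{-s}g_j$ in $C^1(K)$. It is therefore enough to find a kernel $p$ in Lemma~\ref{lem:rearr} for which the vectors $\nabla(-\Delta)^{-s}g_j$ are independent a.e. in $K$.

Let $R_\ell=(1-\ell^2\Delta)^{-1}$. For $v\in C_c^\infty(\Omega)$ and $0<\sigma<1$, the function $(-\Delta)^\sigma v=(-\Delta)^{\sigma-1}(-\Delta v)$ is bounded, and \eqref{eq:bal} gives
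\begin{equation}
\label{eq:killing}
\int_\Omega(-\Delta)^\sigma v=\int_\Omega v\varrho_\sigma,\qquad
\varrho_\sigma=d_\sigma\int_0^\infty\ell^{-2\sigma}(1-R_\ell1)\dl.
\end{equation}
The function $\varrho_\sigma$ is positive by \eqref{eq:R1}. It is locally bounded, since $R_\ell1\ge R_\ell\chi\ge\chi-C\ell^2$ for every cutoff $0\le\chi\le1$ in $C_c^\infty(\Omega)$. By \eqref{eq:killing}, $u_0=(-\Delta)^{-s}1$ solves $-\Delta u_0=\varrho_{1-s}>0$. Hence $u_0\in H^2_{\rm loc}(\Omega)$ and, because $D^2u_0=0$ a.e. on $\{\nabla u_0=0\}$, we have $\nabla u_0\ne0$ a.e. By Fubini's theorem there is an orthonormal basis $\xi_1,\dots,\xi_n$ of $\R^n$ with $\xi_1\cdot\nabla u_0\ne0$ a.e.

Choose $v_j\in C_c^\infty(\Omega)$ with $\nabla v_j=\xi_j$ on $K$. By \eqref{eq:killing}, after adding a multiple of a nonnegative function supported in $\Omega\setminus K$, we may assume that $\phi_j=(-\Delta)^sv_j$ has mean zero.

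The set $G$ depends only on the span of the sources. We may thus assume that they are orthonormal in $L^2(\Omega)$ and that $f_2,\dots,f_m$ have mean zero. Let $\mathcal I$ be the set of $j$ for which $f_j$ has mean zero. For small $\tau>0$, the kernel
\[
p(y,z)=|\Omega|^{-1}+\tau\sum_{j\in\mathcal I}\phi_j(y)f_j(z)
\]
is admissible in Lemma~\ref{lem:rearr}. For $j\in\mathcal I$ it gives $g_j=\tau\phi_j$, so $\nabla(-\Delta)^{-s}g_j=\tau\xi_j$ on $K$. If $1\notin\mathcal I$, then $g_1$ is a nonzero constant, and $\nabla(-\Delta)^{-s}g_1$ is a nonzero multiple of $\nabla u_0$. In either case the gradients are independent a.e. in $K$.
\end{proof}

\subsection{The main result}

We now combine the upper and lower bounds.

\begin{theorem}[number of sources]
\label{thm:main}
Let $n\ge2$, $0<s<1$, $0\le\beta<1$ and $(s,\beta)\neq(1/2,0)$. Then $N(s,\beta)=1$ if $2s<1+\beta$, and $N(s,\beta)=n+1$ if $2s\ge1+\beta$. The first $N(s,\beta)$ functions in \eqref{eq:explicit} are determining, and so is a generic family of that many continuous sources.

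If $2s\ge1+\beta$ then, for any $n$ bounded sources and any $\varepsilon>0$, there are an open set $\omega$ with $|\Omega\setminus\omega|<\varepsilon$, a smooth $A\in\A_\beta$, and $\tilde A\in\A_\beta$ such that $\calS(s,\tilde A)=\calS(s,A)$ on $\omega$ and $\tilde A\not\equiv A$ on $\omega$. If $2s>1+\beta$, these can be chosen so that every order sufficiently close to $s$ produces the same states on $\omega$ for some matrix in $\A_\beta$.
\end{theorem}

\begin{proof}
The upper bounds follow from Lemma~\ref{lem:generic} and Corollary~\ref{cor:unique}. Let $2s\ge1+\beta$, so that $s>1/2$. If equality holds, let $\beta'=\beta$; otherwise choose $\beta'\in(\beta,2s-1)$. In both cases $0<\beta'<1$ and $\A_{\beta'}\subset\A_\beta$.

Let $n$ bounded sources be given. If they all vanish there is nothing to prove. Otherwise, by linearity, we may replace them by a basis of their span. Lemma~\ref{lem:rank} provides a smooth $A$ with $G\neq\emptyset$ and $|\Omega\setminus G|<\varepsilon/2$. Theorem~\ref{thm:flex}, applied with $\alpha=0$, $\beta'$ and $\varepsilon/2$, gives the remaining assertions. In particular, no family of at most $n$ bounded sources is determining.
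\end{proof}

\begin{remark}[a single source must be rough]
{\rm If $\|f\|_{0,\alpha}<\infty$ and $2s+\alpha>1+\beta$, then $f$ alone is not determining for $(s,\beta)$. Indeed, for $f\ne0$ the state $(-\Delta)^{-s}f$ is nonzero and, by \eqref{eq:bal} and \cite[Theorem 8.30]{GT}, vanishes continuously on $\partial\Omega$. Hence $G\ne\emptyset$, and Theorem~\ref{thm:flex} applies with an exponent slightly larger than $\beta$. In particular, no single H\"older continuous source is determining for $(s,\beta)=(1/2,0)$.}
\end{remark}

\begin{remark}[what remains open]
{\rm For $(s,\beta)=(1/2,0)$, Corollary~\ref{cor:unique} gives $N\le n+1$, but we do not know the value of $N$. Our counterexamples concern bounded sources, and their observation sets avoid the points where the gradients of the states are dependent. We have not decided whether fewer than $n+1$ sources can suffice above the threshold when they are unbounded, or when the states are always observed on all of $\Omega$. Finally, Theorems~\ref{thm:recon} and \ref{thm:ls} provide no rates of convergence.}
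\end{remark}

\end{document}
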